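# MULTIPLIER RULES CHARACTERIZING STABLE AND TOTAL FENCHEL DUALITY FOR DC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convexification dual of the DC (difference of convex) problem $\inf_x\{f_1(x)-f_2(x)+g_1(Ax)-g_2(Ax)\}$, where $A\colon X\to Y$ is continuous and linear. Fang, Li, and Yang characterized stable strong duality by an epigraph identity $(CC)$ and showed that the quasi Moreau–Rockafellar formula (quasi MRF) is necessary for stable total duality. We show when such first-order conditions are sufficient. In locally convex spaces, without lower semicontinuity or a constraint qualification, we compute the dual value from DC problems attached to faces of a conjugate domain, and we characterize dual attainment by a multiplier rule for these problems. For lower semicontinuous data and a reflexive Banach space $X$, the quasi MRF holds if and only if $(CC)$ holds after a smooth change of the DC decomposition. This fails on every nonreflexive Banach space. For a fixed lower semicontinuous decomposition, $(CC)$, stable total duality, and the quasi MRF are equivalent if $X$ is reflexive, $Y$ is metrizable, $\operatorname{dom}f_2^*+A^*\operatorname{dom}g_2^*$ is open, and some dual value is finite. If $f_2$ is continuous and nonaffine on a Banach space and $g_2=0$, reflexivity and openness are necessary for this equivalence to hold for all such data.

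**Key words.** DC programming, stable strong duality, total duality, Moreau–Rockafellar formula, faces, reflexivity

**AMS subject classifications.** 90C26, 90C46, 46B10

## 1. Introduction.

Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces and $A\colon X\to Y$ is continuous and linear. For lower semicontinuous (lsc) proper convex functions $f,g$ with $f+g\circ A$ proper, and for $p\in X^*$, Fenchel duality pairs the problems
$$\inf_{x\in X}\{f(x)+g(Ax)-\langle p,x\rangle\}\qquad\text{and}\qquad\sup_{y\in Y^*}\{-f^*(p-A^*y)-g^*(y)\}.$$
Strong duality holds for every $p$ exactly when $\operatorname{epi}f^*+(A^*\times\mathrm{Id}_{\mathbb R})(\operatorname{epi}g^*)$ is weak\*-closed. It holds for every $p$ with a solvable primal problem exactly when the subdifferential sum rule is valid; see [2], [3], [16]. These two properties are called stable strong duality and stable total duality.

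Fang, Li, and Yang [13] studied the same properties for the DC objective $F:=f_1-f_2+(g_1-g_2)\circ A$, with $f_i,g_i$ proper and convex. They paired
$$(P_p)\qquad\inf_{x\in X}\{F(x)-\langle p,x\rangle\}$$
with the convexification dual
$$(D_p)\qquad\inf_{(u,v)\in H^*}\ \sup_{y\in Y^*}\{f_2^*(u)+g_2^*(v)-f_1^*(p+u-A^*y)-g_1^*(y+v)\},$$
where $H^*:=\operatorname{dom}f_2^*\times\operatorname{dom}g_2^*$. By [13, Theorem 4.4], stable strong duality is equivalent to
$$(CC)\qquad\operatorname{epi}F^*=K_C,$$
where
$$K_C:=\bigcap_{(u,v)\in H^*}\Big(\operatorname{epi}f_1^*+(A^*\times\mathrm{Id}_{\mathbb R})(\operatorname{epi}g_1^*)-\big(u+A^*v,\ f_2^*(u)+g_2^*(v)\big)\Big).$$
For total duality, [13, Theorems 5.6 and 5.7] give a sufficient condition, the strong MRF, and a necessary one, the quasi MRF. The latter says that, for every $p$, each solution $x$ of $(P_p)$ satisfies the multiplier rule
$$(M_p)\qquad p+\partial f_2(x)+A^*\partial g_2(Ax)\subseteq\partial f_1(x)+A^*\partial g_1(Ax).$$

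Two difficulties remain. Unlike the convex closedness criterion, $(CC)$ involves $F^*$, that is, the optimal values of all the nonconvex problems $(P_p)$. Also, the strong MRF is far from necessary: it fails for $f_1(x)=2x^2$, $f_2(x)=x^2$, $g_1=g_2=0$ on $\mathbb R$.

Related work treats other DC models. Dinh, Nghia, and Vallet [7] obtain duality from a closedness condition on the convex part of the problem. Fang [11] characterizes stable zero Lagrange duality gaps, and Fang and Chen [12] give subdifferential conditions for total Lagrange duality. Fajardo and Vidal [9] carry the epigraph characterizations over to evenly convex conjugation, again using the conjugate of the whole DC objective. We know of no earlier result that derives stable strong duality for DC problems from the quasi MRF.

We prove three groups of results about $(D_p)$. The second, sup–inf, dual of [13] is not considered here.

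1. In the full generality of [13], we give an exact formula for the value of $(D_p)$ and a multiplier rule equivalent to dual attainment (Theorem 3.2). This yields a necessary and sufficient condition for total duality.
2. For lsc data and a reflexive Banach space $X$, the quasi MRF is equivalent to $(CC)$ for some smooth modification of the DC decomposition (Theorem 4.4). On every nonreflexive Banach space, the quasi MRF can hold while no continuous convex modification closes the duality gap (Theorem 4.5).
3. For a fixed lsc decomposition, the quasi MRF, stable total duality, weak\*-closedness of $K_C$, and $(CC)$ are equivalent if $X$ is reflexive, $Y$ is metrizable, $\operatorname{dom}f_2^*+A^*\operatorname{dom}g_2^*$ is open, and $K_C\ne\emptyset$ (Theorem 5.2). When $g_2=0$, reflexivity and openness are sharp for each continuous nonaffine $f_2$ on a Banach space (Theorem 5.5).

The proofs use several known ideas. The exchange between primal and dual minimizers is due to Toland [22] and Singer [21]. Adding one convex function to both DC components is standard in DC algorithms [18]. Facial reduction goes back to Borwein and Wolkowicz [1]; see [20] for a recent Fenchel version. Those works reduce the primal problem to repair its dual, whereas we reduce conjugate domains to evaluate the given dual. Minimal faces in vector spaces are treated in [6], and bidual relaxations of convex programs in [5].

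Section 2 fixes notation and proves two lemmas. Sections 3, 4, and 5 treat the three groups of results in order.

## 2. Notation and preliminaries.

We use the notation and standard convex calculus of [23], including the convention $(+\infty)-(+\infty)=+\infty$. In the dual of a Banach space, openness and continuity refer to the norm.

A *family* $\mathcal F=(f_1,f_2,g_1,g_2;A)$ consists of proper convex functions $f_1,f_2$ on $X$ and $g_1,g_2$ on $Y$ that satisfy the standing assumptions of [13]:
$$\operatorname{dom}f_1\subseteq\operatorname{dom}f_2,\quad\operatorname{dom}g_1\subseteq\operatorname{dom}g_2,\quad A(\operatorname{dom}f_1)\cap\operatorname{dom}g_1\ne\emptyset,\quad H^*\ne\emptyset.$$
It is *closed* if all four functions are lsc. We write $\operatorname{val}$ for optimal values and $S(p)$ for the solution set of $(P_p)$. Put
$$h:=f_1+g_1\circ A,\qquad\Lambda:=\operatorname{dom}F^*,\qquad\Delta_i:=\operatorname{dom}f_i^*+A^*\operatorname{dom}g_i^*,$$
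and
$$\phi(w):=\inf\{f_1^*(a)+g_1^*(b):a+A^*b=w\}.\tag{2.1}$$
The function $\phi$ is convex, $\phi\ge h^*>-\infty$, and $\operatorname{dom}\phi=\Delta_1$. The inner supremum in $(D_p)$ equals
$$\gamma_p(u,v):=f_2^*(u)+g_2^*(v)-\phi(p+u+A^*v).\tag{2.2}$$

**Definition 2.1** (see [13]). The problem $(D_p)$ is *solvable* if its inner supremum is attained whenever $\gamma_p(u,v)=\operatorname{val}(D_p)$. *Strong duality holds at $p$* if $(D_p)$ is solvable and $\operatorname{val}(D_p)=\operatorname{val}(P_p)$. We speak of

(a) *stable strong duality* if this holds at every $p$;

(b) *stable total duality* if it holds whenever $S(p)\neq\emptyset$;

(c) *stable $\Omega_0$-total duality* if it holds whenever $S(p)$ meets $\Omega_0:=\{x:\partial f_2(x)\times\partial g_2(Ax)\neq\emptyset\}$.

Solvability is automatic if $\operatorname{val}(D_p)=-\infty$. By [13, Theorems 4.4 and 5.7],
$$(CC)\iff\text{(a)}\implies\text{(b)}\implies\text{(c)}\implies\text{quasi MRF}.\tag{2.3}$$
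If $f_2,g_2$ are lsc, weak duality $\operatorname{val}(D_p)\le\operatorname{val}(P_p)$ holds [13, (3.8)]. The definition of $K_C$ gives
$$\{(p,r):r>-\operatorname{val}(D_p)\}\subseteq K_C\subseteq\{(p,r):r\ge-\operatorname{val}(D_p)\},\tag{2.4}$$
and the Young–Fenchel inequality gives
$$h^*(p+u+A^*v)\le f_2^*(u)+g_2^*(v)-\operatorname{val}(P_p)\quad\text{for }(u,v)\in H^*.\tag{2.5}$$

A *face* of a convex set $C$ is a nonempty convex subset that contains the endpoints of every segment in $C$ whose relative interior it meets. A nonempty preimage of a face under an affine map between convex sets is a face. The following facts are standard (cf. [6]).

**Lemma 2.2.** *Let $C,C'$ be convex subsets of real vector spaces.*

(i) *Every face of $C\times C'$ is a product of faces. Every face $U$ of $C$ equals $C\cap\operatorname{aff}U$.*

(ii) *If $\varphi\colon C\to\mathbb R$ is convex and $w\in C$, there are a face $G\ni w$ and a linear functional $\xi$ with $\varphi(z)\ge\varphi(w)+\xi(z-w)$ for all $z\in G$.*

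*Proof.* (i) The segments $[(a,b),(a',b')]$ and $[(a,b'),(a',b)]$ have the same midpoint. Hence a face of $C\times C'$ is a product, and its factors are then faces. Any $z\in C\cap\operatorname{aff}U$ has the form $(1+t)u_1-tu_2$ with $u_1,u_2\in U$ and $t\ge0$. Thus $u_1=(z+tu_2)/(1+t)$, and $z\in U$.

(ii) The set $L:=\{z:w\pm\varepsilon z\in C\text{ for some }\varepsilon>0\}$ is a subspace. Put $G:=C\cap(w+L)$. Suppose that $z\in G$ lies in an open segment with endpoints $z_1,z_2\in C$. For small $\varepsilon>0$, the point $z':=w-\varepsilon(z-w)$ is in $C$, and $w$ is a convex combination of $z',z_1,z_2$ with positive weights. So $z_1-w,z_2-w\in L$, and $G$ is a face.

The directional derivative $\varphi'(w;\cdot)$ is finite and sublinear on $L$. Take a linear minorant of it by the Hahn–Banach theorem, and extend this minorant linearly to the whole space. ∎

The next cancellation law does not require $B$ to be closed.

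**Lemma 2.3.** *Let $B\subseteq\mathbb R^n$ be convex and let $C\subseteq\mathbb R^n$ be nonempty and compact. If $w+C\subseteq B+C$, then $w\in B$.*

*Proof.* We may take $w=0$. The set $B$ is nonempty, and we use induction on $\dim\operatorname{span}B$; dimension zero is clear. If $0\notin B$, there is a linear functional $\ell$, nonzero on $\operatorname{span}B$, with $\ell\le0$ on $B$. Let $C'$ be the set of maximizers of $\ell$ on $C$. The hypothesis forces $C'\subseteq(B\cap\ker\ell)+C'$. By induction $0\in B$, a contradiction. ∎

## 3. The facial families and strong dualities.

In this section $\mathcal F$ need not be closed. Let $\hat X\supseteq X$ and $\hat Y\supseteq Y$ be the algebraic duals of $X^*$ and $Y^*$. Extend $A$ by $\hat A\xi:=\xi\circ A^*$.

Suppose that $p+\Delta_2\subseteq\Delta_1$, and let $G$ be a face of $\Delta_1$ that meets $p+\Delta_2$. By Lemma 2.2(i), there are faces $U_i$ of $\operatorname{dom}f_i^*$ and $V_i$ of $\operatorname{dom}g_i^*$ such that
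$$U_1\times V_1=\{(a,b)\in\operatorname{dom}f_1^*\times\operatorname{dom}g_1^*:a+A^*b\in G\},$$
$$U_2\times V_2=\{(u,v)\in H^*:p+u+A^*v\in G\}.$$

**Definition 3.1.** The *facial family* $\mathcal F^G$ consists of $\hat A$ and the functions
$$f_i^G(\xi):=\sup_{u\in U_i}\{\langle u,\xi\rangle-f_i^*(u)\},\qquad g_i^G(\eta):=\sup_{v\in V_i}\{\langle v,\eta\rangle-g_i^*(v)\}\tag{3.1}$$
on $\hat X$ and $\hat Y$. Its objective, which may take the value $-\infty$, is
$$F^G:=(f_1^G+g_1^G\circ\hat A)-(f_2^G+g_2^G\circ\hat A).$$

Every affine subspace of $X^*$ is $\sigma(X^*,\hat X)$-closed. By Lemma 2.2(i), $f_i^*+\delta_{U_i}$ is therefore lsc in this topology, and so it is the conjugate of $f_i^G$. Thus $\partial f_i^G(\xi)\subseteq X^*$ is exactly the set of maximizers in (3.1). The same holds for $g_i^G$.

Let $\mathcal T_p$ be the set of all pairs $(G,\xi)$ with $G$ as above and $\xi\in\hat X$. Such a pair *supports $\phi$ at $w$* if $w\in G$ and
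$$\phi(z)\ge\phi(w)+\langle z-w,\xi\rangle\quad\text{for all }z\in G.$$
A set $\mathcal T\subseteq\mathcal T_p$ is *sufficient* if it contains a supporting pair at each $w\in p+\Delta_2$. By Lemma 2.2(ii), $\mathcal T_p$ itself is always sufficient.

**Theorem 3.2.** *Let $\mathcal F$ be any family and let $p\in X^*$. If $p+\Delta_2\not\subseteq\Delta_1$, then $\operatorname{val}(D_p)=-\infty$. Otherwise, for $\mathcal T=\mathcal T_p$ or any other sufficient set,*
$$\operatorname{val}(D_p)=\inf_{(G,\xi)\in\mathcal T}\{F^G(\xi)-\langle p,\xi\rangle\}.\tag{3.2}$$
*If this value is finite, then $(D_p)$ is solvable if and only if $\mathcal F^G$ satisfies $(M_p)$ at $\xi$ for every pair attaining the infimum in (3.2).*

*Proof.* The first assertion follows from (2.2). Assume that $p+\Delta_2\subseteq\Delta_1$. Put $\gamma:=\operatorname{val}(D_p)$ and $h^G:=f_1^G+g_1^G\circ\hat A$. Since $U_1\times V_1$ is the full preimage of $G$,
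$$h^G(\xi)=\sup_{z\in G}\{\langle z,\xi\rangle-\phi(z)\}.$$
For $(u,v)\in U_2\times V_2$, take $z=w:=p+u+A^*v$. This gives
$$h^G(\xi)-\langle p,\xi\rangle\ge\gamma_p(u,v)+[\langle u,\xi\rangle-f_2^*(u)]+[\langle v,\hat A\xi\rangle-g_2^*(v)],\tag{3.3}$$
with equality if $(G,\xi)$ supports $\phi$ at $w$. If $\gamma$ is finite, replace $\gamma_p(u,v)$ by $\gamma$ and take the supremum over $U_2\times V_2$. We obtain $F^G(\xi)-\langle p,\xi\rangle\ge\gamma$, which is also true if $\gamma=-\infty$.

Conversely, given $(u,v)\in H^*$, choose $(G,\xi)\in\mathcal T$ supporting $\phi$ at $w$. Equality in (3.3) yields
$$F^G(\xi)-\langle p,\xi\rangle\le\gamma_p(u,v).\tag{3.4}$$
This proves (3.2). Moreover, equality holds in (3.4) exactly when $u\in\partial f_2^G(\xi)$ and $v\in\partial g_2^G(\hat A\xi)$.

Now let $\gamma$ be finite, and assume the multiplier rule at the minimizing pairs. Let $\gamma_p(u,v)=\gamma$, and choose $(G,\xi)\in\mathcal T$ supporting $\phi$ at $w$. Then (3.4) is an equality and the pair is minimizing. Hence $w=a+A^*b$ for some $a\in\partial f_1^G(\xi)$ and $b\in\partial g_1^G(\hat A\xi)$. Consequently
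$$f_1^*(a)+g_1^*(b)=\langle w,\xi\rangle-h^G(\xi)=\phi(w),$$
and $y=b-v$ attains the inner supremum in $(D_p)$.

Finally, let $(D_p)$ be solvable and let $(G,\xi)$ be minimizing. Take $u\in\partial f_2^G(\xi)$ and $v\in\partial g_2^G(\hat A\xi)$. Then (3.3) reads $\gamma\ge\gamma_p(u,v)$, so it is an equality. By solvability, the infimum (2.1) at $w$ is attained by some $(a,b)$, which lies in $U_1\times V_1$ because $w\in G$. Equality in (3.3) gives
$$[\langle a,\xi\rangle-f_1^*(a)]+[\langle b,\hat A\xi\rangle-g_1^*(b)]=f_1^G(\xi)+g_1^G(\hat A\xi).$$
Therefore $a\in\partial f_1^G(\xi)$ and $b\in\partial g_1^G(\hat A\xi)$, which proves $(M_p)$. ∎

The following immediate consequence characterizes total duality in particular.

**Corollary 3.3.** *Let $\operatorname{val}(P_p)$ be finite, as it is when $S(p)\ne\emptyset$. Strong duality holds at $p$ if and only if all of the following hold:*

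(i) *$p+\Delta_2\subseteq\Delta_1$;*

(ii) *the infimum in (3.2) equals $\operatorname{val}(P_p)$;*

(iii) *$\mathcal F^G$ satisfies $(M_p)$ at $\xi$ for every minimizing pair $(G,\xi)$.*

*Remark* 3.1. For $G=\Delta_1$, the functions (3.1) restrict on $X$ and $Y$ to the lsc hulls of the data. If $X,Y$ are finite-dimensional, the other facial families also have a primal description. Each face of $\Delta_1$ is reached in at most $\dim X$ steps, where a step keeps the maximizers of some $\langle\cdot,z\rangle$. Such a step replaces $f=f_i^G$ by the lsc hull of
$$\inf_{t\ge0}\{f(\cdot+tz)-tf^\infty(z)\},$$
where $f^\infty$ is the recession function. Indeed, the conjugate of this infimum is $f^*+\delta_{\{\langle\cdot,z\rangle=f^\infty(z)\}}$. The same applies to $g_i^G$ with $Az$ in place of $z$. Related reductions of convex functions appear in [8].

The proper faces cannot be discarded, even on the line.

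*Example* 3.1. Let $X=\mathbb R$, $Y=\mathbb R^2$, $Ax=(x,0)$, $f_1=0$, $g_2=0$, $f_2(x)=e^x$, and
$$g_1(x,t):=\max\Big\{-1,\ \sup_{b>0}\big(bx-f_2^*(b)-t/b\big)\Big\}.$$
Then $g_1(x,0)=e^x$ and $F=0$. Since $(e^x,-e^{-x})\in\partial g_1(x,0)$, the quasi MRF holds, and $\phi=f_2^*$ off the origin.

For $t<0$ we have $g_1=+\infty$. For $t>0$ and $x\le0$, the supremum over $b$ is at most $1-2\sqrt{|x|t}$, so $\inf_xg_1(x,t)=-1$. Hence $g_1^*(0,s)=1+\delta_{(-\infty,0]}(s)$ and $\phi(0)=1$.

For $p=0$, the face $G=\{0\}$ of $\Delta_1=[0,\infty)$ gives $F^G\equiv-1=\operatorname{val}(D_0)$. Thus stable $\Omega_0$-total duality fails, although the quasi MRF holds and $K_C=\{0\}\times[1,\infty)$ is nonempty and closed.

The next case, in which only the original space and the whole domain are needed, is the basis of sections 4 and 5.

**Proposition 3.4.** *Let $X$ be a reflexive Banach space, and let $\phi$ be finite and continuous on an open set containing $p+\Delta_2$. Then $\{\Delta_1\}\times X$ is sufficient. If $\mathcal F$ is also closed, then $\operatorname{val}(D_p)=\operatorname{val}(P_p)$, and strong duality holds at $p$ if and only if $(M_p)$ holds on $S(p)$.*

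*Proof.* At each point of $p+\Delta_2$, the function $\phi$ has a subgradient in $X^{**}=X$. This proves sufficiency. If $\mathcal F$ is closed, the functions of $\mathcal F^{\Delta_1}$ and their subdifferentials agree on $X$ and $Y$ with those of $\mathcal F$. So Theorem 3.2 gives the remaining assertions when the common value is finite. If it is $-\infty$, strong duality holds and $S(p)$ is empty. ∎

## 4. The regularized families and stable strong dualities.

The problem $(P_p)$ does not depend on the DC decomposition, but $(D_p)$ does. We now determine when the decomposition can be chosen so that $(CC)$ holds.

**Definition 4.1.** A *regularization* of $\mathcal F$ is a family
$$\mathcal F_{c,d}:=(f_1+c,\ f_2+c,\ g_1+d,\ g_2+d;\ A),$$
where $c\colon X\to\mathbb R$ and $d\colon Y\to\mathbb R$ are continuous and convex. It is *cofinite* if $\operatorname{dom}c^*=X^*$. It is *admissible* if $c$ and $d$ are Gâteaux differentiable, or if $\dim X<\infty$.

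On a normed space, $c=\varepsilon\|\cdot\|^2$ and $d=0$ give a cofinite regularization for every $\varepsilon>0$.

**Lemma 4.2.** *If $\mathcal F$ satisfies $(M_p)$ at $x$, so does every regularization. If some admissible regularization satisfies $(M_p)$ at $x$, so does $\mathcal F$.*

*Proof.* By the sum rule for a continuous summand, regularization adds the nonempty weak\*-compact set $C:=\partial c(x)+A^*\partial d(Ax)$ to both sides of $(M_p)$. This proves the first assertion. In the admissible case $C$ can be cancelled, either because it is a singleton or by Lemma 2.3. ∎

**Proposition 4.3.** *Let $X$ be a reflexive Banach space, $\mathcal F$ closed, and $\mathcal F_{c,d}$ cofinite. For every $p$, the dual problem of $\mathcal F_{c,d}$ has value $\operatorname{val}(P_p)$. If $\mathcal F$ satisfies $(M_p)$ on $S(p)$, strong duality holds for $\mathcal F_{c,d}$ at $p$. The converse holds if the regularization is admissible.*

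*Proof.* Fix $a_0\in\operatorname{dom}f_1^*$ and $b_0\in\operatorname{dom}(g_1+d)^*$. The function (2.1) for $\mathcal F_{c,d}$ is bounded above by
$$w\mapsto f_1^*(a_0)+c^*(w-a_0-A^*b_0)+(g_1+d)^*(b_0).$$
This majorant is finite, convex, and lsc on the Banach space $X^*$, hence continuous. So the function (2.1) is finite and continuous everywhere. Apply Proposition 3.4 and Lemma 4.2. ∎

The equality of values reflects the classical absence of a gap in inf-compact convex problems. The attainment statement gives the following converse to (2.3).

**Theorem 4.4.** *Let $X$ be a reflexive Banach space, let $Y$ be any Hausdorff locally convex space, and let $\mathcal F$ be closed. The following are equivalent:*

(i) *$\mathcal F$ satisfies the quasi MRF.*

(ii) *Every cofinite regularization satisfies $(CC)$.*

(iii) *Some admissible regularization satisfies $(CC)$.*

(iv) *Some admissible regularization has stable $\Omega_0$-total duality.*

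*Proof.* Proposition 4.3 and (2.3) give (i)⇒(ii). A reflexive space has an equivalent Gâteaux smooth norm [17]. Taking its square as $c$, with $d=0$, gives (ii)⇒(iii). The implications (iii)⇒(iv)⇒(i) follow from (2.3) and Lemma 4.2. ∎

In infinite dimensions, admissibility cannot be omitted from (iii).

*Example* 4.1. Let $X=Y=\ell^2$, $A(x_n)=(x_n/n)$, $f_1=f_2=0$, $g_2=0$, and $g_1=\delta_{\{0\}}$. Then $S(p)=\{0\}$ for every $p$, and $(M_p)$ fails for $p\notin A^*Y^*$. Take $c=\|\cdot\|$ and $d=0$. Since $A^*Y^*$ is dense, $B_{X^*}+A^*Y^*=X^*$. Every inner supremum of the regularized dual therefore equals $0$ and is attained. Thus $\mathcal F_{c,0}$ satisfies $(CC)$.

Among Banach spaces, the validity of Theorem 4.4 characterizes reflexivity.

**Theorem 4.5.** *On every nonreflexive Banach space $X$ there is a closed family, with $Y=X\times\mathbb R$, that satisfies the quasi MRF, has $0\in S(0)\cap\Omega_0$, and has $\operatorname{val}(D_0)<\operatorname{val}(P_0)$ for every regularization.*

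*Proof.* By a theorem of James [14], there are $\theta>0$ and bounded sequences $(x_n)\subseteq X$ and $(w_m)\subseteq X^*$ such that $\langle w_m,x_n\rangle$ equals $\theta$ for $m\le n$ and $0$ for $m>n$. Put $e_m:=(w_1-w_m)/\theta$. Then $\langle e_m,x_n\rangle$ equals $0$ for $m\le n$ and $1$ for $m>n$.

Let $Ax:=(x,0)$, $f_1:=0$, $g_2:=0$, and
$$g_1(x,t):=\max\Big\{0,\ \sup_m\big(\langle e_m,x\rangle-mt\big)\Big\}.$$
The function $g_1$ is lsc and sublinear, and $g_1(x_n,1/n)=0$. The function $N:=g_1(\cdot,0)$ is nonnegative, sublinear, and Lipschitz. Define
$$f_2:=\beta\circ N,\qquad\beta(s):=\sqrt{1+s^2}-1.$$
Then $f_2$ is continuous and convex, so $\Omega_0=X$.

The objective $F=N-\beta\circ N$ takes values in $[0,1)$ and vanishes exactly where $N$ does. Thus $\operatorname{val}(P_0)=0$, $S(0)=\{N=0\}$, and $S(p)=\emptyset$ for $p\ne0$. If $N(x)=0$, then $0\le f_2\le N^2/2$ gives $\partial f_2(x)=\{0\}$, while $0\in\partial g_1(Ax)$. So the quasi MRF holds.

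Fix a regularization $\mathcal F_{c,d}$. Let $\xi\in X^{**}$ be a weak\* cluster point of $(x_n)$. Then $\eta:=\hat A\xi=(\xi,0)$ is a weak\* cluster point of $(x_n,1/n)$. For small $r>0$, the sequences $c(rx_n)$ and $d(rx_n,r/n)$ are bounded above. Taking biconjugates on the biduals and using their weak\* lower semicontinuity, we get
$$c^{**}(r\xi)\in\mathbb R,\qquad d^{**}(r\eta)\in\mathbb R,\qquad g_1^{**}(r\eta)\le0.$$

Let $e\in X^*$ be a weak\* cluster point of $(e_m)$. Then $e\le N$ and $\langle e,x_n\rangle=1$ for all $n$, so $\langle e,\xi\rangle=1$. The affine function $\beta(r)+\beta'(r)(\langle e,\cdot\rangle-r)$ minorizes $f_2$. Hence $f_2^{**}(r\xi)\ge\beta(r)$.

Apply Theorem 3.2 to $\mathcal F_{c,d}$ with $p=0$. If the domain inclusion fails, the dual value is $-\infty$. Otherwise, use the pair $(\Delta_1,r\xi)$ of this family. Since $c$ is continuous, $(f_i+c)^*=f_i^*\,\Box\,c^*$, and so $(f_i+c)^{**}=f_i^{**}+c^{**}$. The same holds for $g_i+d$. The finite terms $c^{**}(r\xi)$ and $d^{**}(r\eta)$ cancel in (3.2), and
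$$\operatorname{val}(D_0)\le g_1^{**}(r\eta)-f_2^{**}(r\xi)\le-\beta(r)<0.\qquad∎$$

## 5. The quasi Moreau–Rockafellar formula and total dualities.

We now keep the decomposition fixed and ask when the implications in (2.3) can be reversed.

**Lemma 5.1.** *Let $X$ be a reflexive Banach space, $Y$ metrizable, $\mathcal F$ closed, and $\Lambda+\Delta_2$ open. Suppose that $\operatorname{int}\Delta_1\ne\emptyset$ or $\dim X<\infty$. Then, for every $p$, $\operatorname{val}(D_p)=\operatorname{val}(P_p)$, and strong duality holds at $p$ if and only if $(M_p)$ holds on $S(p)$.*

*Proof.* For $p\notin\Lambda$, the assertions follow from weak duality. So we may assume that $\Lambda\ne\emptyset$.

The conjugate of $\phi$ on $X$ is $h$, so $h^*$ is the weak\* lsc hull of $\phi$. By (2.5), convexity, and reflexivity,
$$\Lambda+\Delta_2\subseteq\operatorname{dom}h^*\subseteq\overline{\Delta_1},$$
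with the closure taken in norm. In finite dimensions this forces $\operatorname{int}\Delta_1\ne\emptyset$. In either case $\operatorname{int}\overline{\Delta_1}=\operatorname{int}\Delta_1$, and therefore $\Lambda+\Delta_2\subseteq\operatorname{int}\Delta_1$.

Since $Y$ is metrizable, $Y^*$ is the union of an increasing sequence of weak\*-compact sets $B_n$. Put
$$C_n:=\{w:f_1^*(w-A^*b)+g_1^*(b)\le n\text{ for some }b\in B_n\}.$$
Each $C_n$ is the projection of a closed set along a compact factor, and so is closed. These sets cover $\Delta_1$, so one of them has an interior point by Baire's theorem. Thus $\phi$ is bounded above on a nonempty open set, and it is continuous on $\operatorname{int}\Delta_1$. Proposition 3.4 now applies to every $p\in\Lambda$. ∎

**Theorem 5.2.** *Let $X$ be a reflexive Banach space, $Y$ metrizable, $\mathcal F$ closed, and $\Delta_2$ open. Suppose that $K_C\neq\emptyset$ or $\dim X<\infty$. Then $\operatorname{val}(D_p)=\operatorname{val}(P_p)$ for every $p$, and the following are equivalent:*

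(i) *$(CC)$ holds, that is, stable strong duality holds.*

(ii) *$K_C$ is weak\*-closed.*

(iii) *Stable total duality holds.*

(iv) *Stable $\Omega_0$-total duality holds.*

(v) *The quasi MRF holds.*

*Proof.* The set $\Lambda+\Delta_2$ is open. If $K_C\ne\emptyset$, some $\operatorname{val}(D_p)$ is finite by (2.4), so $\Delta_1$ contains the open set $p+\Delta_2$. Thus Lemma 5.1 applies. It gives the equality of values and (v)⇒(i). By (2.3), statements (i), (iii), (iv), and (v) are equivalent.

By the equality of values and (2.4), the weak\* closure of $K_C$ is $\operatorname{epi}F^*$. This proves (i)⇔(ii). ∎

The set $\Delta_2$ is open whenever $\operatorname{dom}f_2^*$ is open, for example when $f_2$ is strongly convex. Openness of $\Lambda$ can be used instead. It holds, for example, if $F$ is bounded below and has bounded domain.

**Theorem 5.3.** *Let $X$ be a reflexive Banach space, $Y$ metrizable, and $\mathcal F$ closed. Suppose that $f_2,g_2$ are real-valued and continuous and that $\Lambda$ is open. Then stable total duality is equivalent to $(CC)$. If $\dim X<\infty$, both are equivalent to the quasi MRF.*

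*Proof.* If $\Lambda=\emptyset$, all three properties hold. Otherwise, by Lemma 5.1 and (2.3), it suffices to show that stable total duality implies $\operatorname{int}\Delta_1\ne\emptyset$.

The convex function $F^*$ is continuous on $\Lambda$. Reflexive spaces are Asplund spaces [19], so $F^*$ is Fréchet differentiable on a dense $G_\delta$ subset $R$ of $\Lambda$. Let $p\in R$, with derivative $x\in X$. If $x_n$ is an $\varepsilon_n$-solution of $(P_p)$ and $\varepsilon_n\to0$, then
$$\langle q,x_n\rangle-\varepsilon_n\le F^*(p+q)-F^*(p)=\langle q,x\rangle+o(\|q\|).$$
Taking suprema over small spheres shows that $\|x_n-x\|\to0$. Since $F$ is lsc, $x\in S(p)$.

Fix $q_0\in\Delta_2$. Stable total duality makes $\operatorname{val}(D_p)$ finite for $p\in R$, so $R+q_0\subseteq\Delta_1$. By Baire's theorem, every point of $\Lambda$ is the midpoint of two points of $R$. Hence the convex set $\Delta_1$ contains the open set $\Lambda+q_0$. ∎

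We finish by showing that reflexivity and openness in Theorem 5.2 are sharp for each individual concave part. The second case of the next lemma uses James's theorem in the spirit of [4].

**Lemma 5.4.** *Let $k\colon X\to\mathbb R$ be continuous and convex on a Banach space. Suppose that $\operatorname{dom}k^*$ is not open or that $X$ is not reflexive. Then there are $u_0\in\operatorname{dom}k^*$, a continuous convex function $j\colon X\to(0,\infty)$, and a sequence $(x_n)$ such that*
$$k(x_n)-\langle u_0,x_n\rangle+k^*(u_0)\to0,\qquad j(x_n)\to0.$$

*Proof.* For a given $u_0\in\operatorname{dom}k^*$, write $k_0:=k-u_0+k^*(u_0)$, so that $\inf k_0=0$.

*Case 1: $\operatorname{dom}k^*$ is not open.* The domain of an lsc convex function on a Banach space has equal core and interior. So there are $u_0\in\operatorname{dom}k^*$ and $e\in X^*$ with $u_0+te\notin\operatorname{dom}k^*$ for all $t>0$.

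We claim that $e$ is unbounded above on $\{k_0\le\varepsilon\}$ for every $\varepsilon>0$. Suppose that $e\le M$ there, and fix $z$ with $k_0(z)\le\varepsilon/2$. If $k_0(x)>\varepsilon$, this sublevel set contains $z+\frac{\varepsilon}{2k_0(x)}(x-z)$. It follows that $e\le M+Lk_0$ on $X$, where $L:=2(M-\langle e,z\rangle)/\varepsilon$. Then $u_0+te\in\operatorname{dom}k^*$ for small $t>0$, a contradiction.

Choose $x_n$ with $k_0(x_n)\le1/n$ and $\langle e,x_n\rangle\ge n$, and put $j:=\exp(-\langle e,\cdot\rangle)$.

*Case 2: $\operatorname{dom}k^*$ is open and $X$ is not reflexive.* It suffices to find $u_0\in\operatorname{dom}k^*$ outside the range of $\partial k$, because then $j:=k_0$ works. After subtracting a linear function from $k$, we may assume that $0\in\operatorname{dom}k^*$.

Fix $r>k^*(0)$ and put $Q:=\{k^*\le r\}$. This closed convex set is a neighborhood of $0$, because $k^*$ is continuous on its domain. It is bounded, because $k$ is bounded above near $0$. Hence
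$$C:=\{x\in X:\langle w,x\rangle\le1\text{ for all }w\in Q\}$$
is a bounded closed convex neighborhood of $0$, and it is not weakly compact. By James's theorem [15], some $u_0\ne0$ does not attain its supremum on $C$. Rescale $u_0$ to be the last point of $Q$ on its ray. By continuity, $k^*(u_0)=r$.

If $u_0\in\partial k(x)$, then $\langle w-u_0,x\rangle\le k^*(w)-r$ for all $w$. This gives $\langle u_0,x\rangle>0$ and $x/\langle u_0,x\rangle\in C$. The functional $u_0$ attains its supremum $1$ on $C$ at this point, a contradiction. ∎

**Theorem 5.5.** *Let $k\colon X\to\mathbb R$ be continuous, convex, and not affine on a Banach space $X$. Consider all closed families $(f_1,k,g_1,0;A)$, with $Y$ a Banach space, such that $\operatorname{val}(D_p)=\operatorname{val}(P_p)$ for every $p$. The following are equivalent:*

(i) *$X$ is reflexive and $\operatorname{dom}k^*$ is open.*

(ii) *For all these families, the quasi MRF implies $(CC)$.*

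(iii) *For all these families, the quasi MRF implies stable total duality.*

*Proof.* If $K_C\neq\emptyset$, Theorem 5.2 gives (i)⇒(ii). If $K_C=\emptyset$, all primal and dual values are $-\infty$, and $(CC)$ is trivial. The implication (ii)⇒(iii) follows from (2.3). Assume that (i) fails. We construct a family that violates (iii).

*Step 1: splitting $k$.* Adding one affine function to both $f_1$ and $f_2$ changes none of the properties considered. By Lemma 5.4, we may therefore assume that
$$\inf k=0,\qquad k(x_n)\to0,\qquad j(x_n)\to0,$$
where $j>0$ is continuous and convex. Since $k$ is not constant, there are $x_0,z$ with $k(x_0)-k(x_0-z)=2\alpha>0$. Rescale $j$ so that $j(x_0)^2\le\alpha$. Define
$$k_\pm(x):=\sup\{\langle u,x\rangle-k^*(u):\pm(\langle u,z\rangle-\alpha)\ge0\}.$$
The supremum for $k_-$ includes $u=0$, and that for $k_+$ includes $\partial k(x_0)$. So both functions are real-valued and convex. They are bounded above by $k$, hence continuous, and $\max\{k_+,k_-\}=k$. Moreover,
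$$k_-(x_0)\le k(x_0-z)+\alpha=k(x_0)-\alpha,\qquad k_+(x-sz)\le k_+(x)-s\alpha\quad(s\ge0).\tag{5.1}$$
In particular, $k_+$ is unbounded below.

*Step 2: the family.* For $t\ge0$, put
$$\Theta(a,t):=\max\Big\{-\sqrt t,\ \sup_{b>0}\big(2ab-b^2-t/b\big)\Big\},$$
and put $\Theta(a,t):=+\infty$ for $t<0$. This function is convex, lsc, nondecreasing in $a$, and finite for $t\ge0$. Since $b^2+t/b\ge t^{2/3}$,
$$\Theta(a,0)=a^2\quad(a\ge0),\qquad\Theta(0,t)\le-t^{2/3}\quad(0<t\le1).\tag{5.2}$$
Take $Y:=X\times\mathbb R$, $Ax:=(x,0)$, $f_1:=0$, and
$$g_1(x,t):=\max\{k_+(x),\ k_-(x)+\Theta(j(x),t)\}.$$
The family is closed, and $h=\max\{k_+,k_-+j^2\}\ge k$. By (5.1), $h(x_0)=k(x_0)$. Thus $x_0\in S(0)$ and $\operatorname{val}(P_0)=0$.

*Step 3: equality of values and the quasi MRF.* Let $w\in\operatorname{dom}h^*$ and put $\ell:=\langle w,\cdot\rangle-h^*(w)$. Consider minimizing $r-\ell(x)$ over $(x,r,a)\in X\times\mathbb R^2$, subject to
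$$k_+(x)\le r,\qquad k_-(x)+a^2\le r,\qquad j(x)\le a.$$
This convex program has nonnegative value and a Slater point. Hence there are $\lambda,\mu,\nu\ge0$ such that, for all $(x,r,a)$,
$$r-\ell(x)+\lambda(k_+(x)-r)+\mu(k_-(x)+a^2-r)+\nu(j(x)-a)\ge0.$$
Varying $r$ gives $\lambda+\mu=1$, and varying $a$ shows that $\nu=0$ if $\mu=0$. Write $\nu=2\mu b$ with $b\ge0$, choosing $b=1$ if $\mu=0$. Setting $a=b$ gives
$$\ell\le\lambda k_++\mu(k_-+2bj-b^2)\le h-\mu(j-b)^2.\tag{5.3}$$
If $b>0$, the definition of $\Theta$ now yields
$$g_1(x,t)\ge\ell(x)-t/b\quad\text{on }Y.\tag{5.4}$$
If $b=0$, it yields, for $t\ge0$ and every $\varepsilon>0$,
$$g_1(x,t)\ge\ell(x)-\sqrt t\ge\ell(x)-\varepsilon-t/(4\varepsilon).$$
In both cases $\phi(w)=\inf_sg_1^*(w,s)\le h^*(w)$. Together with (2.5) and weak duality, this proves $\operatorname{val}(D_p)=\operatorname{val}(P_p)$ for all $p$.

Now let $x\in S(p)$ and $u\in\partial k(x)$. Since $h=F+k$, we have $w:=p+u\in\partial h(x)$, that is, $\ell(x)=h(x)$. By (5.3), either $\mu=0$ or $b=j(x)$. In both cases $b>0$. So (5.4) gives $(w,-1/b)\in\partial g_1(Ax)$, and the quasi MRF holds.

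*Step 4: failure of total duality.* Suppose that strong duality holds at $0$. Since $k^*(0)=0$, the pair $(u,v)=(0,0)$ lies in $H^*$, and some $y$ gives it a nonnegative dual objective. Because $f_1=0$, we must have $y=(0,s)$, and then $g_1^*(0,s)\le0$. Equivalently, $g_1(x,t)\ge st$ on $Y$.

If the maximum of two real convex functions is nonnegative on a convex set, so is some convex combination of them [10]. Thus there is $\mu\in[0,1]$ such that
$$(1-\mu)k_+(x)+\mu\big(k_-(x)+\Theta(j(x),t)\big)\ge st\quad\text{on }X\times[0,\infty).$$
Since $k_+$ is unbounded below, $\mu>0$. Put $x=x_n$, use $k_\pm\le k$, and let $n\to\infty$. The finite convex function $\Theta(\cdot,t)$ is continuous, so (5.2) gives
$$st\le\mu\Theta(0,t)\le-\mu t^{2/3}\qquad(0<t\le1).$$
This is impossible as $t\downarrow0$. Since $S(0)\ne\emptyset$, stable total duality fails. ∎

The last example shows that Theorem 5.2 applies where conditions on the convex part alone do not.

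*Example* 5.1. Let $X=\mathbb R$, $Y=\mathbb R^2$, $Ax=(x,0)$, $f_1(x)=x^4$, $f_2(x)=3x^2$, $g_1(x,t)=\Theta(|x|,t)$, and $g_2=0$. By (5.2), $\partial g_1(0,0)=\emptyset$. So the sum rule, and hence the closedness condition, fails for the convex triple $(f_1,g_1;A)$.

However, $F(x)=x^4-2x^2$, so $0$ solves no problem $(P_p)$. At every $x\ne0$ we have $(2x,-1/|x|)\in\partial g_1(x,0)$, and $(M_p)$ reduces to $p=F'(x)$. The quasi MRF therefore holds. Since $\Delta_2=\mathbb R$, Theorem 5.2 gives $(CC)$.
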